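# Minimax Estimation of Large Volatility Matrices in a Group Factor Diffusion Model with Unknown Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the assets of each group share a latent factor, their integrated volatility matrix is block-constant plus sparse. Kim, Liu and Wang (2018) estimated it from noisy high-frequency prices with the groups given. Their error bound, in the weighted quadratic norm, vanishes only if the number of assets $p$ is of smaller order than the sample size $n$. We construct an estimator that finds the groups itself and, under their assumptions, has a strictly faster rate. We then let the number $B$ of groups grow and the factor strength $\kappa$ decrease, and determine the minimax rates, up to constants, in the weighted quadratic norm and in the stronger relative spectral norm. The factor part of these rates is governed by the effective sample size $\min\{n,\sqrt{\kappa np/B}\}$ rather than $\sqrt n$. The sharp upper bounds assume bounded drift and volatility on the scale set by $\kappa$, regular trading, weakly cross-correlated noise with four moments, $\kappa\ge Cn^{-1/4}\sqrt{\log p}$, and groups that are large relative to the sparsity level. The spectral bound also needs sub-Gaussian noise and matrix bounds on the spot volatility. The lower bounds hold for a restricted but standard range of sparsity levels, even if the groups are known.

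*Keywords:* group factor model, integrated volatility, microstructure noise, minimax lower bound, pre-averaging, sparsity, variable clustering.

## 1. Introduction

Intraday prices make it possible to measure the volatility matrix of a single trading day, provided that microstructure noise and asynchronous trading are dealt with. Available methods include pre-averaging (Jacod *et al.* (2009) and Christensen, Kinnebrock and Podolskij (2010)), multi-scale estimation (Zhang (2011)) and realized kernels (Barndorff-Nielsen *et al.* (2011)). With $n$ noisy observations, one entry can be estimated at rate $n^{-1/4}$.

When the number $p$ of assets is large, some structure is needed. Wang and Zou (2010) assumed sparsity. For rows in an $\ell_\delta$-ball of size $s$, Tao, Wang and Zhou (2013) showed that the minimax rate in spectral norm is $s\omega_n^{1-\delta}$, where

$$\omega_n=n^{-1/4}\sqrt{\log p}.$$

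Common factors destroy sparsity, so later work imposed it only after the factors are removed; see Fan, Liao and Mincheva (2013), Fan and Kim (2018), and Dai, Lu and Xiu (2019). For a bounded number of pervasive factors with arbitrary loadings, bounded volatility and noise with four moments, Shin, Kim and Fan (2023, Proposition 1) obtain the rate

$$p^{1/2}\omega_n^2+s(\omega_n+s/p)^{1-\delta}\tag{1.1}$$

in the weighted quadratic norm.

Kim, Liu and Wang (2018), hereafter KLW, considered $B$ known groups of assets with one factor for each group. They averaged a realized volatility matrix over blocks and thresholded the remainder. With $\beta$ moments and sparsity level $\pi(p)$, their main theorem (Theorem 4.2 there) gives the rate

$$[B^{1/2}p^{1/2}e_n^2+B^{1/4}e_n][1+B^{3/2}e_n]+\pi(p)(p^{2/\beta}e_n)^{1-\delta},\qquad e_n\asymp n^{-1/4}+\pi(p)/p,\tag{1.2}$$

in the same norm. Both (1.1) and (1.2) require $p=o(n)$. KLW left the identification of the groups as an open problem. For low-frequency data, Bunea *et al.* (2020) found minimax separation rates for clustering variables, and Li, Qiao and Yu (2025) used clustering to estimate a covariance matrix whose idiosyncratic part is diagonal. We know of no minimax rate for the model of KLW.

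This paper has two results. First, under the assumptions of KLW and without being given the groups, we replace (1.2) by

$$\pi(p)^{1/2}\,(p^{1/\beta}n^{-1/4})^{1-\delta/2}.$$

Second, we find the minimax rates when $B$ may grow and the factors have strength $\kappa\le1$. Put

$$N=\min\{n,\sqrt{\kappa np/B}\}.$$

The rates in the weighted quadratic norm and in the relative spectral norm are, respectively,

$$\mathcal R_F=s^{1/2}\omega_n^{1-\delta/2}+\sqrt{\frac Bp}\,\min\Big\{1,\sqrt{\frac BN}\Big\},\qquad
\mathcal R_{\rm op}=s\,\omega_n^{1-\delta}+\min\Big\{1,\sqrt{\frac BN}\Big\}.\tag{1.3}$$

The upper bounds need bounded coefficients, regular trading, weakly cross-correlated noise with four moments, $\kappa\gtrsim\omega_n$, and groups of size at least a large multiple of $s/\kappa$. For $\mathcal R_{\rm op}$ we add sub-Gaussian noise and matrix bounds on the spot volatility. The lower bounds need $s\ge8$, $s\omega_n^{1-\delta}\le1$ and $s\omega_n^{-\delta}\le p^{1/2-\varepsilon}$. For bounded $s$ and $B$ and $\kappa=1$, the upper bounds vanish as soon as $\log p=o(\sqrt n)$.

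Three devices produce the gain. The error in the factor part lies in the span of the group indicators, where the true matrix is large, and this removes the term $p^{1/2}e_n^2$. Block medians, followed by a correction of the block means, remove the bias $\pi(p)/p$. Finally, group averages are pre-averaged over a shorter window than single assets.

Section 2 describes the model and Section 3 the estimator. Section 4 states the theorems, Section 5 discusses their limits, and Section 6 contains the proofs.

## 2. The model set-up

As in KLW, the vector of $p$ log prices satisfies

$$dX(t)=\mu(t)dt+\vartheta^T(t)dW_t^*+\sigma^T(t)dW_t,\qquad 0\le t\le1.\tag{2.1}$$

Here $W^*$ and $W$ are independent Brownian motions of dimensions $B$ and $p$ for a filtration $(\mathcal F_t)$, and the coefficients are predictable. The spot volatility is $\gamma=\vartheta^T\vartheta+\sigma^T\sigma$. We wish to estimate the random matrix

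$$\Gamma=\int_0^1\gamma(t)dt=\Theta+\Sigma,\qquad \Theta=\int_0^1\vartheta^T\vartheta\,dt,\quad\Sigma=\int_0^1\sigma^T\sigma\,dt.$$

The assets fall into non-random groups $G_1,\dots,G_B$ of sizes $p_1,\dots,p_B$, and

$$\Theta=LAL^T,\qquad A=(\theta_{ab})_{1\le a,b\le B},\qquad L_{ia}=\mathbf 1(i\in G_a).\tag{2.2}$$

Neither $L$ nor $B$ is known. We write $m=p/B$, $J=L(L^TL)^{-1}$ and $P=LJ^T$. For a $p\times p$ matrix $U$, the matrix of block means is $\bar U=J^TUJ$, and $PUP=L\bar UL^T$.

Asset $i$ is observed with noise at its own trading times:

$$Y_{i,r}=X_i(\tau_{i,r})+\epsilon_{i,r}.\tag{2.3}$$

We write $Y_r$ and $\epsilon_r$ for the vectors with these coordinates.

## 3. Grouped, blocked and regularized volatility matrix estimator

The estimator takes two inputs: a symmetric entrywise estimator $\widehat\Gamma$ of $\Gamma$, and an estimator $\widehat H$ of $\bar\Gamma$ computed once the groups have been found. It uses tuning parameters $q$ and $\lambda$ and the constants $\kappa$ and $M$ of Section 4.1.

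### 3.1. Grouping, blocking and regularizing

**Grouping.** Link assets $i$ and $j$ if

$$\#\{l:|\widehat\Gamma_{il}-\widehat\Gamma_{jl}|>\kappa/(2M)\}\le q.$$

The estimated groups are the connected components. They define $\widehat B,\widehat L,\widehat J$ and $\widehat P$. This rule is a trimmed version of the covariance difference criterion of Bunea *et al.* (2020). Trimming lets $\Sigma$ have large off-diagonal entries.

**Blocking and regularizing.** Let $\widehat\theta_{ab}$ be the lower median of the entries of $\widehat\Gamma$ in the estimated block $(a,b)$. For $(i,j)$ in this block, put

$$S_{ij}=(\widehat\Gamma_{ij}-\widehat\theta_{ab})\,\mathbf 1(|\widehat\Gamma_{ij}-\widehat\theta_{ab}|>4\lambda).$$

**Correcting the block means.** We replace the block means of $S$ by $\widehat H$:

$$\widetilde\Gamma=S-\widehat PS\widehat P+\widehat L\widehat H\widehat L^T.\tag{3.1}$$

The separation of group averages from within-group contrasts is familiar for block matrices; see Archakov and Hansen (2024).

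### 3.2. Inputs at two time scales

Suppose that $r=1,\dots,n$ in (2.3). For a window of $K$ observations and $k\le k_*=\lfloor n/K\rfloor$, let $\bar Y_k$ be the average of $Y_r$ over $(k-1)K<r\le kK$. Set

$$Z_k=\bar Y_{k+1}-\bar Y_k,\qquad \zeta_k^{(K)}=Z_kZ_k^T+Z_kZ_{k+1}^T+Z_{k+1}Z_k^T,\qquad 1\le k\le k_*-2.$$

This applies the autocovariance correction of Zhou (1996) to local averages. Like the pre-averaged Hayashi–Yoshida estimator of Christensen, Kinnebrock and Podolskij (2010), it is not biased by asynchronous trading.

For single entries we use a long window and truncate, as Fan and Kim (2018) do. With $T_\rho(x)=\max\{-\rho,\min(x,\rho)\}$ applied entrywise, let

$$\widehat\Gamma=\sum_kT_\rho(\zeta_k^{(K)}),\qquad K=\lceil\sqrt n\rceil,\quad \rho=n^{-1/4}(\log p)^{-1/2}.\tag{3.2}$$

For the block means we use a short window. With $\widehat N=\min\{n,(\kappa np/\widehat B)^{1/2}\}$, let

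$$\widehat H=\mathbf 1(\widehat B\le\widehat N)\sum_k\widehat J^T\zeta_k^{(K)}\widehat J,\qquad K=\lceil n/\widehat N\rceil.\tag{3.3}$$

A group average has signal variance of order $\kappa$ and noise variance of order $1/m$, which explains this choice of $K$. The idea of using a large cross-section against microstructure noise also appears in Bollerslev, Meddahi and Nyawa (2019).

## 4. Asymptotic theorems

### 4.1. Technical conditions

Let $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ be the Frobenius, spectral and entrywise maximum norms. For symmetric $U$, let $\|U\|_1$ be the largest absolute row sum, so that $\|U\|_2\le\|U\|_1$. Our losses are

$$\|U\|_\Gamma=p^{-1/2}\|\Gamma^{-1/2}U\Gamma^{-1/2}\|_F,\qquad \|U\|_{\Gamma,\rm op}=\|\Gamma^{-1/2}U\Gamma^{-1/2}\|_2.$$

The first is the weighted quadratic norm. The second is at least as large, and $\|\widetilde\Gamma-\Gamma\|_{\Gamma,\rm op}$ is the largest relative error in the variance of any portfolio.

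Fix $M\ge4$ and $0\le\delta<1$, with the convention $0^0=0$. The quantities $B$, $s\ge1$ and $\kappa\in(0,1]$ may depend on $n$ and $p$. Bounds on random quantities hold almost surely.

**Assumption 1.** *We have $\min_ap_a\ge m/M$, $A\succeq(\kappa/M)I$, $\Gamma\succeq I/M$ and $\max_i\sum_j|\Sigma_{ij}|^\delta\le s$.*

**Assumption 2.** *(a) The times are non-random, and $\tau_{i,r}\in((r-1)/n,r/n]$ for $r=1,\dots,n$.*

*(b) For all $i$, $a$ and $t$,*

$$|\mu_i(t)|\le M\sqrt\kappa,\qquad\gamma_{ii}(t)\le M,\qquad p_a^{-2}\sum_{j,l\in G_a}|\gamma_{jl}(t)|\le M\kappa.$$

*(c) The vectors $\epsilon_r$ are centered, mutually independent and independent of $\mathcal F_1$. For all unit vectors $w$, $\mathbb E(w^T\epsilon_r)^4\le M^4$.*

**Assumption 3.** *(a) There is a non-random $A_0\succeq\kappa I$ such that $A\succeq A_0/M$ and, for all $t$,*

$$\gamma(t)\preceq M(LA_0L^T+\kappa mI),\qquad\|\gamma(t)\|_2\le M\max\{\kappa m,n\}.$$

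*(b) For all unit vectors $w$, $\mathbb E\exp\{(w^T\epsilon_r)^2/M^2\}\le2$.*

**Remark 1.** The case $\kappa=1$ is that of pervasive factors. Assumption 2(b) then says only that drift and volatility are bounded. No smoothness of the volatility is required, and leverage is allowed. Assumption 2(c) covers noise with independent coordinates and bounded fourth moments. Given Assumption 1, Assumption 3(a) holds with $A_0=\kappa I$ if $\|\gamma(t)\|_2\le M\kappa m$. Other choices of $A_0$ accommodate a market factor, and the bound on $\|\gamma(t)\|_2$ follows from Assumption 2(b) when $p\le n$.

### 4.2. Rates of convergence

The first theorem accepts any input matrix and does not use Assumptions 2 and 3.

**Theorem 4.1.** *Under (2.1) and (2.2), let $B$ be bounded. Suppose that Assumption 1 holds with $\kappa=1$ and with $s$ replaced by $\Psi\pi(p)$, where $\Psi=O_p(1)$ and $1\le\pi(p)=o(p)$. Suppose also that, for some $\beta\ge2$,*

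$$\max_{i,j}\mathbb E|\widehat\Gamma_{ij}-\Gamma_{ij}|^\beta=O(n^{-\beta/4}),\qquad p^{2/\beta}n^{-1/4}\to0.$$

*Take $q=\sqrt{p\pi(p)}$ and $\widehat H=\widehat J^T\widehat\Gamma\widehat J$. Then the groups are recovered with probability tending to one, and*

$$\|\widetilde\Gamma-\Gamma\|_\Gamma=O_p\big(\pi(p)^{1/2}\lambda^{1-\delta/2}\big)\quad\text{for }\lambda=p^{1/\beta}n^{-1/4},$$

$$\|\widetilde\Gamma-\Gamma\|_{\Gamma,\rm op}=O_p\big(\pi(p)\lambda^{1-\delta}\big)\quad\text{for }\lambda=p^{2/\beta}n^{-1/4}.$$

**Remark 2.** The hypotheses of KLW imply those of Theorem 4.1, after adjusting constants. Their sparsity condition and Assumption 2 give our sparsity condition. Their Assumptions 3 and 4 give the bounds on $p_a$ and $\Gamma$. Their condition $p^{4/\beta}e_n\to0$ gives both growth conditions. Their Assumption 5 implies that all $B$ nonzero eigenvalues of $\Theta$ exceed $cp/\sqrt B$, so that $\operatorname{tr}\Theta\ge cp\sqrt B$. Since their Assumption 1 gives $\mathbb E\operatorname{tr}\Theta\le Cp$, the number $B$ is bounded, and then $A\succeq c'I$.

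Our first bound is of strictly smaller order than (1.2). Our second is no larger than the last term of (1.2), and it holds in a stronger norm.

We now let $B$ grow and $\kappa$ decrease. The trimming parameter must lie between the sparsity scale and the group size:

$$20Ms/\kappa\le q<m/(2M).\tag{4.1}$$

**Theorem 4.2.** *There are constants $c_0,C_0,C>0$, depending only on $M$, with the following property. Under (2.1)–(2.3), suppose that Assumptions 1 and 2 and (4.1) hold, and that $\omega_n\le c_0\kappa$. Use the inputs (3.2) and (3.3), and take $\lambda=C_0\omega_n$. Then the groups are recovered with probability at least $1-6p^{-2}$, and for every $x\ge1$,*

$$\mathbb P\big(\|\widetilde\Gamma-\Gamma\|_\Gamma>Cx\mathcal R_F\big)\le x^{-2}+6p^{-2}.$$

*If Assumption 3 also holds, then*

$$\mathbb P\big(\|\widetilde\Gamma-\Gamma\|_{\Gamma,\rm op}>Cx\mathcal R_{\rm op}\big)\le x^{-2}+6p^{-2}.$$

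**Remark 3.** For bounded $B$ and $\kappa=1$, $\mathcal R_F$ is of order $s^{1/2}\omega_n^{1-\delta/2}$. Compared with (1.1), the terms $p^{1/2}\omega_n^2$ and $s/p$ disappear and $s$ becomes $s^{1/2}$. The bound (1.1) does cover more general loadings, as well as jumps.

Let $\mathcal P$ be the class of all models (2.1)–(2.3) that satisfy Assumptions 1–3 with given $n,p,B,\kappa,s,\delta$ and $M$.

**Theorem 4.3.** *Let $0<\varepsilon<1/2$, and suppose that*

$$\kappa m\ge2,\qquad s\ge8,\qquad s\omega_n^{1-\delta}\le1,\qquad s\omega_n^{-\delta}\le p^{1/2-\varepsilon}.$$

*There are $c>0$ and $p_0$, depending only on $\varepsilon$, such that for $p\ge p_0$,*

$$\inf_{\check\Gamma}\sup_{\mathcal P}\mathbb P\big(\|\check\Gamma-\Gamma\|_\Gamma\ge c\mathcal R_F\big)\ge\frac14,\qquad
\inf_{\check\Gamma}\sup_{\mathcal P}\mathbb P\big(\|\check\Gamma-\Gamma\|_{\Gamma,\rm op}\ge c\mathcal R_{\rm op}\big)\ge\frac14.$$

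*The infima are over all estimators, including those that are given the groups.*

**Remark 4.** Where Theorems 4.2 and 4.3 both apply, the rates (1.3) are minimax and knowledge of the groups does not improve them. If moreover $s\omega_n^{1-\delta}\to0$, then the variances of all portfolios can be estimated with uniformly vanishing relative error if and only if

$$B=o(n)\qquad\text{and}\qquad B^3=o(\kappa np).$$

For $\kappa=1$, $\delta=0$, bounded $s$ and $p\le n$, the factor term dominates $\mathcal R_{\rm op}$ once $B$ exceeds $p^{1/3}$, and $\mathcal R_F$ once $B$ exceeds $p^{3/5}$, up to logarithms.

**Remark 5.** For $B>N$, (3.3) discards the block means. This is rate-optimal because the weighted quadratic norm gives the factor directions a total weight of only $B/p$. For the same reason, the relative spectral norm is the more informative loss in risk management.

## 5. Concluding remarks

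Under the conditions of Section 4, the group factor model has two effective sample sizes: $\sqrt n$ for the sparse part and $N$ for the group averages. An estimator with two windows attains the minimax rates without being given the groups.

Several questions remain. The sharp rates use bounded volatility, and we do not claim that Theorem 4.1 is optimal under moment conditions alone. We do not treat unknown groups with $\kappa$ below a constant multiple of $\omega_n$. The estimator requires $M$, $\kappa$ and a value of $q$ satisfying (4.1). We have not studied a data-driven choice of these parameters or the numerical performance of the method.

## 6. Proofs

In Sections 6.1 and 6.3, $C$ denotes constants that depend only on $M$. Write $E=\widehat\Gamma-\Gamma$.

### 6.1. Deterministic bounds

**Lemma 1.** *Under Assumption 1 and (4.1), the estimated groups are the true groups whenever $\|E\|_{\max}\le\kappa/(10M)$.*

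**Proof.** Put $\kappa_0=\kappa/M$. Each row of $\Sigma$ has at most $s(10/\kappa_0)^\delta\le q/2$ entries larger than $\kappa_0/10$ in absolute value. Hence, for given $i,j$ and all but at most $q$ indices $l$, the difference $\widehat\Gamma_{il}-\widehat\Gamma_{jl}$ is within $2\kappa_0/5$ of $\Theta_{il}-\Theta_{jl}$.

If $i$ and $j$ are in the same group, the latter difference is zero, so they are linked. Now let $i\in G_a$ and $j\in G_b$ with $a\ne b$. Since $A\succeq\kappa_0I$,

$$(\theta_{aa}-\theta_{ab})+(\theta_{bb}-\theta_{ab})\ge2\kappa_0.$$

By symmetry, assume that $\theta_{aa}-\theta_{ab}\ge\kappa_0$. Then $\widehat\Gamma_{il}-\widehat\Gamma_{jl}\ge3\kappa_0/5$ for at least $p_a-q>q$ indices $l\in G_a$. So $i$ and $j$ are not linked. ∎

The next proposition extends the oracle inequalities for thresholding (Bickel and Levina (2008), Rigollet and Tsybakov (2012)) to an unknown block-constant shift. It does not require $\Theta$ to be identifiable. Define

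$$\varrho_{ij}=\min(|\Sigma_{ij}|,\lambda)+|E_{ij}|\mathbf 1(|E_{ij}|>\lambda).$$

**Proposition 1.** *Suppose that $\Gamma\succeq I/M$ and that (3.1) is computed with the true groups. With $D=L(\widehat H-\bar\Gamma)L^T$,*

$$\|\widetilde\Gamma-\Gamma\|_\Gamma\le C\Big(p^{-1}\sum_{i,j}\varrho_{ij}^2\Big)^{1/2}+\|D\|_\Gamma,\qquad
\|\widetilde\Gamma-\Gamma\|_{\Gamma,\rm op}\le C\max_i\sum_j\varrho_{ij}+\|D\|_{\Gamma,\rm op}.$$

**Proof.** Call an entry irregular if $|\Sigma_{ij}|>\lambda$ or $|E_{ij}|>\lambda$. Irregular entries have $\varrho_{ij}\ge\lambda$, and all entries have $|E_{ij}|\le\lambda+\varrho_{ij}$. Call a block good if fewer than half of its entries are irregular, and bad otherwise. Define a symmetric matrix $R$ by

$$R_{ij}=\begin{cases}S_{ij}-\Sigma_{ij}&\text{on a good block},\\ S_{ij}-\Sigma_{ij}+\widehat\theta_{ab}-\theta_{ab}&\text{on a bad block }(a,b).\end{cases}$$

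In a good block, more than half of the $\widehat\Gamma_{ij}$ lie within $2\lambda$ of $\theta_{ab}$, so $|\widehat\theta_{ab}-\theta_{ab}|\le2\lambda$. A regular entry then has $S_{ij}=0$ and $|R_{ij}|=\varrho_{ij}$. An irregular entry has $|R_{ij}|\le6\lambda+|E_{ij}|\le8\varrho_{ij}$.

In a bad block, $|R_{ij}|\le4\lambda+|E_{ij}|\le5\lambda+\varrho_{ij}$. Summing over the block, we also have

$$\lambda^2p_ap_b\le2\sum\varrho_{ij}^2,\qquad\lambda p_ap_b\le2\sum\varrho_{ij}.$$

The first inequality gives $\|R\|_F^2\le C\sum_{i,j}\varrho_{ij}^2$. The second gives, for each $a$,

$$\sum_{b:\,(a,b)\text{ bad}}\lambda p_b\le\frac2{p_a}\sum_{i\in G_a}\sum_j\varrho_{ij}\le2\max_i\sum_j\varrho_{ij}.$$

Hence $\|R\|_1\le C\max_i\sum_j\varrho_{ij}$.

The map $U\mapsto U-PUP$ is an orthogonal projection for the Frobenius inner product, and it annihilates block-constant matrices. Both $\Theta$ and $S-\Sigma-R$ are block-constant, so

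$$\widetilde\Gamma-\Gamma=(R-PRP)+D.$$

Finally, $\|R-PRP\|_F\le\|R\|_F$, $\|R-PRP\|_2\le2\|R\|_1$ and $\|\Gamma^{-1}\|_2\le M$. ∎

Since $\Gamma\succeq LAL^T$, we have $\|\Gamma^{-1/2}LA^{1/2}\|_2\le1$. Under Assumption 1, every symmetric $B\times B$ matrix $H$ therefore satisfies

$$\|LHL^T\|_\Gamma\le\frac{M\|H\|_F}{\kappa\sqrt p},\qquad\|LHL^T\|_{\Gamma,\rm op}\le\|A^{-1/2}HA^{-1/2}\|_2\le\frac M\kappa\|H\|_2.\tag{6.1}$$

### 6.2. Proof of Theorem 4.1

By Markov's inequality, $\mathbb P(\|E\|_{\max}>1/(10M))=O(p^2n^{-\beta/4})\to0$. Condition (4.1), with $s=\Psi\pi(p)$, holds with probability tending to one. By Lemma 1 we may work with the true groups.

Jensen's inequality gives $\mathbb E\|\widehat H-\bar\Gamma\|_F^2=O(B^2n^{-1/2})$. By (6.1), both norms of $D$ are $O_p(n^{-1/4})$. The sparsity condition gives

$$p^{-1}\sum_{i,j}\varrho_{ij}^2\le2\Psi\pi(p)\lambda^{2-\delta}+2p^{-1}\lambda^{2-\beta}\sum_{i,j}|E_{ij}|^\beta,$$

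$$\max_i\sum_j\varrho_{ij}\le\Psi\pi(p)\lambda^{1-\delta}+\lambda^{1-\beta}\sum_{i,j}|E_{ij}|^\beta.$$

The sum of the $|E_{ij}|^\beta$ is $O_p(p^2n^{-\beta/4})$. So the last term of the first line is $O_p(\lambda^2)$ for $\lambda=p^{1/\beta}n^{-1/4}$, and the last term of the second line is $O_p(\lambda)$ for $\lambda=p^{2/\beta}n^{-1/4}$. In both cases $n^{-1/4}\le\lambda\to0$, and Proposition 1 gives the result. ∎

### 6.3. Proof of Theorem 4.2

Fix $K$ with $h=K/n\le1/3$. Let $\odot$ denote the entrywise product, and let

$$\mathcal W=\{f\in[0,1]^p:|f_i-f_j|\le1/K\text{ for all }i,j\}.$$

Given $\nu$ with $\nu^2h\le C$, call a non-random vector $u$ *admissible* if, for all $t$ and all $f\in\mathcal W$,

$$(f\odot u)^T\gamma(t)(f\odot u)\le C,\qquad|(f\odot u)^T\mu(t)|\le\nu,\qquad\|u\|_2^2\le CKh.$$

**Lemma 2.** *Let Assumptions 2(a) and 2(c) hold, and let $u,v$ be admissible. Put $\xi_k=u^T\zeta_k^{(K)}v$ and $\mathcal E=\sum_k\xi_k-u^T\Gamma v$, and let $y>0$.*

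*(a) $\mathbb E\mathcal E^2\le C(1+\nu^2)h$.*

*(b) Under Assumption 3(b), with probability at least $1-6e^{-y}$,*

$$|\mathcal E|\le C\{(1+\nu)\sqrt h+\sqrt{hy}+hy\}.$$

*(c) For $\rho\ge h/2$, with probability at least $1-6e^{-y}$,*

$$\Big|\sum_kT_\rho(\xi_k)-u^T\Gamma v\Big|\le C\{(1+\nu)\sqrt h+h/\rho+\sqrt{hy}+\rho y\}.$$

**Proof.** Let $I_k=((k-1)h,kh]$. Let $F_k(t)$ be the vector with coordinates

$$F_{k,i}(t)=K^{-1}\#\{r:(k-1)K<r\le kK,\ \tau_{i,r}<t\},$$

and put $\phi_k=F_k-F_{k+1}$. Then $\phi_k$ vanishes outside $I_k\cup I_{k+1}$, and $\phi_{k-1}+\phi_k$ is the vector of ones on $I_k$. At any time $t$, the event $\tau_{i,r}<t$ depends on $i$ for at most one $r$, so $\phi_k(t)\in\mathcal W$. With $\bar\epsilon_k$ the window average of the noise,

$$u^TZ_k=\int_0^1(\phi_k\odot u)^TdX+u^T(\bar\epsilon_{k+1}-\bar\epsilon_k).$$

Let $\mathcal G_k$ be generated by $\mathcal F_{kh}$ and the $\epsilon_r$ with $r\le kK$. Write $\mathbb E_k$ for expectation given $\mathcal G_{k-1}$. The drift part of $u^TZ_k$ is at most $2\nu h\le C\sqrt h$ in absolute value. Its martingale part has quadratic variation at most $Ch$, so it is conditionally sub-Gaussian at scale $\sqrt h$. Its noise part has fourth moment at most $C\|u\|_2^4/K^2\le Ch^2$, and is sub-Gaussian at scale $\sqrt h$ under Assumption 3(b). The same holds for $v$ and for $Z_{k+1}$. Therefore

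$$\mathbb E_k\xi_k^2\le Ch^2,\qquad\text{and under Assumption 3(b),}\qquad\mathbb E_k\exp\{|\xi_k|/(Ch)\}\le2.\tag{6.2}$$

Define

$$g_k=\int_0^1\sum_{(l,l')}(\phi_l\odot u)^T\gamma(t)(\phi_{l'}\odot v)\,dt,$$

where $(l,l')$ runs over $(k,k)$, $(k,k+1)$ and $(k+1,k)$. Then $|g_k|\le Ch$. On $I_l$ with $2\le l\le k_*-2$, the integrands of the $g_k$ add up to $u^T\gamma(t)v$, because $\phi_{l-1}+\phi_l$ is the vector of ones there. The rest of $[0,1]$ has length at most $4h$. Hence

$$\Big|\sum_kg_k-u^T\Gamma v\Big|\le Ch.\tag{6.3}$$

Let $c_k=\operatorname{Cov}(u^T\bar\epsilon_k,v^T\bar\epsilon_k)$, so that $|c_k|\le Ch$. We compute $\mathbb E_k\xi_k$ term by term.

- Products of two martingale parts contribute $\mathbb E_kg_k$, by the Itô isometry.
- Products of two noise parts contribute $(c_k+c_{k+1})-2c_{k+1}=c_k-c_{k+1}$.
- Products of a noise part with a price part have mean zero.
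- The remaining products contain a drift part and contribute at most $C\nu h^{3/2}$ in absolute value.

The noise contributions telescope, and there are at most $1/h$ indices $k$. Thus

$$\Big|\sum_k\mathbb E_k(\xi_k-g_k)\Big|\le C(1+\nu)\sqrt h.\tag{6.4}$$

The variable $\xi_k-g_k-\mathbb E_k(\xi_k-g_k)$ is $\mathcal G_{k+2}$-measurable and has mean zero given $\mathcal G_{k-1}$. These variables thus form a martingale difference sequence along each residue class of $k$ modulo 3. Part (a) follows from (6.2)–(6.4) and orthogonality. Part (b) follows from the same displays and Bernstein's inequality for conditionally sub-exponential differences, applied to each class.

For (c), note that $|T_\rho(z)-z|\le z^2/\rho$. Replacing $\xi_k$ by $T_\rho(\xi_k)$ therefore adds at most $Ch/\rho$ to (6.4). The new martingale differences are bounded by $C\rho$, and their conditional variances sum to at most $Ch$. By the inequality of Freedman (1975), the sum over each class exceeds $C(\sqrt{hy}+\rho y)$ in absolute value with probability at most $2e^{-y}$. ∎

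**Proof of Theorem 4.2.** Take $c_0\le1$ small enough that $n\ge36$. Condition (4.1) implies $\kappa m\ge s\ge1$, so $N\ge\sqrt n$.

*The sparse part.* For $K=\lceil\sqrt n\rceil$, the coordinate vectors are admissible with $\nu=M$. Apply Lemma 2(c) with $y=4\log p$ and take a union bound. For some $C_0$, the event $\|E\|_{\max}\le C_0\omega_n=\lambda$ has probability at least $1-6p^{-2}$.

Decrease $c_0$ so that $C_0c_0\le1/(10M)$. On this event the groups are recovered, by Lemma 1, and $\varrho_{ij}=\min(|\Sigma_{ij}|,\lambda)$. Consequently

$$p^{-1}\sum_{i,j}\varrho_{ij}^2\le s\lambda^{2-\delta},\qquad\max_i\sum_j\varrho_{ij}\le s\lambda^{1-\delta}.$$

By Proposition 1, it remains to bound $D$, with $\widehat H$ computed from the true groups.

*The case $B>N$.* Here $\widehat H=0$ and $-D=\Theta+L\bar\Sigma L^T$. Since $|\Sigma_{ij}|\le M$, we have $\|\Sigma\|_2\le Ms$, and so $\|\bar\Sigma\|_2\le M^2s/m\le M^2\kappa$. By (6.1) and $\Theta\preceq\Gamma$, we get $\|D\|_{\Gamma,\rm op}\le C$. As $D$ has rank at most $B$, also $\|D\|_\Gamma\le C\sqrt{B/p}$.

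*The case $B\le N$, weighted quadratic norm.* Now $K=\lceil n/N\rceil$, so

$$h\le2/N,\qquad\kappa mK^2\ge\max\{\kappa m,n\}.\tag{6.5}$$

Let $u$ be a column of $\kappa^{-1/2}J$. Then $\|u\|_2^2\le M/(\kappa m)\le MKh$ by (6.5). With Assumption 2(b), this shows that $u$ is admissible with $\nu=M$. Lemma 2(a) gives

$$\mathbb E\|\widehat H-\bar\Gamma\|_F^2\le C\kappa^2B^2/N.$$

By (6.1) and Markov's inequality, $\|D\|_\Gamma\le CxB/\sqrt{pN}$ with probability at least $1-x^{-2}$.

*The case $B\le N$, relative spectral norm.* For a unit vector $w\in\mathbb R^B$, put $u=JA_0^{-1/2}w$. Then $\|u\|_2^2\le M/(\kappa m)\le MKh$ and $u^TLA_0L^Tu=1$. Assumption 3(a) gives $u^T\gamma(t)u\le C$.

For $f\in\mathcal W$, write $f\odot u=f_1u+u'$, where $\|u'\|_2\le\|u\|_2/K$. By Assumption 3(a) and (6.5),

$$u'^T\gamma(t)u'\le\frac{M^2\max\{\kappa m,n\}}{\kappa mK^2}\le M^2.$$

Moreover, $|(f\odot u)^T\mu(t)|\le\|u\|_2M\sqrt{\kappa p}\le C\sqrt B$, and $Bh\le2$. So $u$ is admissible with $\nu=C\sqrt B$.

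The unit sphere of $\mathbb R^B$ has a $1/4$-net of at most $9^B$ points. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net (Vershynin (2018), Chapter 4). Apply Lemma 2(b) on the net with $y=7Bx$. With probability at least $1-6\cdot9^Be^{-7Bx}\ge1-x^{-2}$,

$$\|A_0^{-1/2}(\widehat H-\bar\Gamma)A_0^{-1/2}\|_2\le Cx\sqrt{B/N}.$$

Since $A\succeq A_0/M$, (6.1) gives the same bound for $\|D\|_{\Gamma,\rm op}$, up to a constant. ∎

### 6.4. Proof of Theorem 4.3

We bound the two terms of each rate separately. Constants in this section depend at most on $\varepsilon$.

**Reduction.** Fix groups of sizes $\lfloor m\rfloor$ or $\lceil m\rceil$, so that $m/2\le p_a\le2m$ and $p_a\ge2$. Take $X(0)=0$, $\mu=0$, constant volatility, $\tau_{i,r}=r/n$ and standard normal noise.

We pass to the frequency domain, as in Tao, Wang and Zhou (2013). The inverse of the matrix $(\min(r,r')/n)_{r,r'\le n}$ is tridiagonal, with eigenvalues

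$$\eta_r=4n\sin^2\frac{(2r-1)\pi}{4n+2}\ge\frac{4r^2}{9n}.$$

After a rotation and rescaling, the data are independent vectors $U_r\sim N(0,\Gamma+\eta_rI)$, $r=1,\dots,n$. Comparison with an integral gives, for $z>0$,

$$\sum_{r=1}^n(1+\eta_r/z)^{-2}\le2\min\{n,\sqrt{nz}\}.\tag{6.6}$$

We shall also use the fact that $Q^T\Gamma Q\preceq tI$ implies

$$\|Q^TUQ\|_F\le t\sqrt p\,\|U\|_\Gamma,\qquad\|Q^TUQ\|_2\le t\|U\|_{\Gamma,\rm op}.\tag{6.7}$$

Both families below satisfy

$$\tfrac\kappa2I\preceq A\preceq\tfrac{3\kappa}2I,\qquad\theta_{aa}=\kappa,\qquad\Sigma_{ii}=1,\qquad\|\Sigma-I\|_1\le\tfrac12,$$

and the sparsity condition. Since $\kappa m\ge2$ and $M\ge4$, they belong to $\mathcal P$, with $A_0=\kappa I$.

**The factor terms.** If $B$ is below an absolute constant, then $B/N\le C\omega_n^2$ and the sparse terms dominate both rates. So let $B$ be large, and put $d_0=B(B-1)/2$.

Consider symmetric $B\times B$ matrices $\Xi$ with zero diagonal and off-diagonal entries $\pm1$. At least half of them have $\|\Xi\|_2\le C_1\sqrt B$ (Vershynin (2018), Section 4.4). By Hoeffding's inequality, a Hamming ball of radius $d_0/4$ contains at most a fraction $e^{-d_0/8}$ of all such matrices. A greedy selection therefore yields at least $e^{d_0/8}/2$ matrices with

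$$\|\Xi\|_2\le C_1\sqrt B,\qquad\|\Xi-\Xi'\|_F^2\ge2d_0\quad(\Xi\ne\Xi').$$

Take $\Sigma=I$ and $A=\kappa(I+\alpha\Xi)$, where $\alpha=c_1/\sqrt{B+N}$ and $c_1\le1/(2C_1)$. Let $\Gamma_0=\kappa LL^T+I$. Then

$$\kappa L^T(\Gamma_0+\eta_rI)^{-1}L=\operatorname{diag}\Big(\frac{\kappa p_a}{\kappa p_a+1+\eta_r}\Big)\preceq\Big(1+\frac{\eta_r}{2\kappa m}\Big)^{-1}I.$$

Recall that $z-\log(1+z)\le z^2$ for $z\ge-1/2$. By (6.6), the Kullback–Leibler divergence from the law of the data under $\Xi$ to the law under $\Gamma_0$ is at most

$$\frac12\alpha^2B^2\sum_r\Big(1+\frac{\eta_r}{2\kappa m}\Big)^{-2}\le2\alpha^2B^2N\le2c_1^2B^2.$$

For small $c_1$, Fano's inequality shows that every estimator $\check A$ has $\|\check A-A\|_F\ge c\kappa\alpha B$ with probability at least $1/2$ for some member of the family. On this event we also have $\|\check A-A\|_2\ge c\kappa\alpha\sqrt B$.

Apply this to $\check A=J^T\check\Gamma J-(L^TL)^{-1}$. Since $J^T\Gamma J\preceq3\kappa I$, (6.7) gives

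$$\|\check\Gamma-\Gamma\|_\Gamma\ge c\alpha B/\sqrt p,\qquad\|\check\Gamma-\Gamma\|_{\Gamma,\rm op}\ge c\alpha\sqrt B.$$

These are the second terms in (1.3), up to constants.

**The sparse terms.** We place the construction of Cai and Zhou (2012) on within-group contrasts, which the factors do not affect. Set

$$\alpha=\sqrt{\varepsilon/8}\,\omega_n,\qquad\ell=\lfloor s\alpha^{-\delta}/8\rfloor,\qquad v=\lfloor p/(6\ell)\rfloor,\qquad d=\ell v.$$

Then $\ell\ge s\alpha^{-\delta}/16$, $\ell\alpha\le1/8$ and $\ell\le Cp^{1/2-\varepsilon}$. For large $p$, we have $p/12\le d\le p/6$.

The groups contain at least $p/3$ disjoint pairs of assets. Choose $2d$ of them, and let $V$ be the $p\times2d$ matrix whose columns are the corresponding differences of coordinate vectors, divided by $\sqrt2$. Then $V^TV=I$ and $V^TL=0$.

Split $\{1,\dots,d\}$ into $\ell$ bins of size $v$. Draw $(\mathcal S_1,\dots,\mathcal S_d)$ uniformly among the lists in which each $\mathcal S_i$ contains one point of each bin and no point lies in more than $2\ell$ sets. Independently, draw $z$ uniformly from $\{0,1\}^d$. Put

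$$\Omega_{ij}=\alpha z_i\mathbf 1(j\in\mathcal S_i),\qquad\Delta=\begin{pmatrix}0&\Omega\\\Omega^T&0\end{pmatrix},\qquad\Sigma=I+V\Delta V^T,\qquad A=\kappa I.$$

We have $\|\Delta\|_1\le2\ell\alpha\le1/4$. Each row of $\Sigma$ has a unit diagonal entry and at most $4\ell$ other nonzero entries, of absolute value $\alpha/2$. The sparsity condition holds because $1+4\ell\alpha^\delta\le s$.

The projections of the $U_r$ on the orthogonal complement of the range of $V$ are independent of the $V^TU_r$, and their law is free of $\Delta$. It suffices to consider $V^TU_r\sim N(0,(1+\eta_r)I+\Delta)$.

Fix $i$, and condition on $(z_{i'},\mathcal S_{i'})$ for all $i'\ne i$. In each bin, fewer than $v/2$ points already lie in $2\ell$ sets. The set $\mathcal S_i$ consists of independent uniform choices among the other points of each bin.

We bound the $\chi^2$ divergence of the mixture for $z_i=1$ from the law for $z_i=0$. If $f_0,f_1,f_2$ are the densities of $N(0,I)$, $N(0,I+T_1)$ and $N(0,I+T_2)$, with $\|T_1\|_2,\|T_2\|_2<1$, then

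$$\int f_1f_2/f_0=\det(I-T_1T_2)^{-1/2}.$$

Let $\Delta'$ be $\Delta$ with row and column $i$ deleted. Let $\mathcal S,\mathcal S'$ be independent copies of $\mathcal S_i$, regarded as sets of coordinates of $\Delta'$. After whitening under $z_i=0$, the two perturbations have the form $eb^T+be^T$ and $eb'^T+b'e^T$, where $e$ is a unit vector and $b,b'$ are orthogonal to $e$ and have norm less than one. The determinant is then $(1-b^Tb')^2$. Therefore

$$1+\chi^2=\mathbb E\prod_r(1-t_r)^{-1},\qquad t_r=\frac{\alpha^2}{1+\eta_r}\mathbf 1_{\mathcal S}^T\{(1+\eta_r)I+\Delta'\}^{-1}\mathbf 1_{\mathcal S'}.$$

Put $w=(I-\Delta')^{-1}\mathbf 1_{\mathcal S}$. The entries of $\Delta'$ are nonnegative and $\|\Delta'\|_1\le1/4$. The Neumann series thus gives $0\le w_j\le2$, $\sum_jw_j\le2\ell$ and

$$|t_r|\le\alpha^2(1+\eta_r)^{-2}\sum_{j\in\mathcal S'}w_j\le\tfrac14.$$

Using $(1-t_r)^{-1}\le e^{2|t_r|}$ and (6.6), we obtain

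$$\prod_r(1-t_r)^{-1}\le\prod_{j\in\mathcal S'}p^{\varepsilon w_j/2}\le\prod_{j\in\mathcal S'}(1+p^\varepsilon w_j/2),$$

where the last step uses convexity on $[0,2]$. Averaging over $\mathcal S'$ bin by bin yields

$$1+\chi^2\le\exp(2\ell p^\varepsilon/v)\le\exp(24\ell^2p^{\varepsilon-1})\le\exp(Cp^{-\varepsilon}).$$

For $p\ge p_0$ we have $\chi^2\le1/4$, so the total variation distance is at most $1/4$. Every guess of $z_i$ is then wrong with probability at least $3/8$. It follows that every guess of $z$ is wrong in at least $d/8$ coordinates with probability at least $1/4$.

Let $\check\Omega$ be the upper right $d\times d$ block of $V^T\check\Gamma V$. Guess $z_i=1$ when row $i$ of $\check\Omega$ has Euclidean norm above $\alpha\sqrt\ell/2$. A wrong guess forces an error of at least $\alpha\sqrt\ell/2$ in that row. Hence, with probability at least $1/4$,

$$\|\check\Omega-\Omega\|_F^2\ge d\ell\alpha^2/32.$$

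Alternatively, guess $z_i=1$ when the sum of row $i$ exceeds $\alpha\ell/2$. Then, with probability at least $1/4$,

$$\|\check\Omega-\Omega\|_2^2\ge d^{-1}\|(\check\Omega-\Omega)\mathbf 1\|_2^2\ge\ell^2\alpha^2/32.$$

Since $V^T\Gamma V=I+\Delta\preceq2I$, (6.7) converts these two bounds into

$$\|\check\Gamma-\Gamma\|_\Gamma\ge cs^{1/2}\omega_n^{1-\delta/2}\qquad\text{and}\qquad\|\check\Gamma-\Gamma\|_{\Gamma,\rm op}\ge cs\,\omega_n^{1-\delta},$$

respectively. Each rate in (1.3) is at most twice its larger term, which completes the proof. ∎
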